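# Grammatical Inference without Alignments: A Spectral Algorithm for All Multiplicity Transducers

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral method infers a rational stochastic language by estimating the finite dimensional space spanned by its residuals. We consider the same problem for distributions over *pairs* of strings computed by multiplicity transducers, a class which contains pair hidden Markov models and stochastic edit models. When the alignment between the two strings is hidden, the residuals span an infinite dimensional space, and the known spectral approach leads to a rank minimization problem. We show that this obstacle can be removed for the whole class. The residuals have finite dimension over a skew field, and a canonical real subspace of their span provides both the states and an alignment. This yields an algorithm that reconstructs any multiplicity transducer exactly, in randomized polynomial time, from polynomially many moments. No assumption is made on ambiguity, delay, signs or genericity. Run on $m$ unaligned examples, the algorithm converges at rate $m^{-1/2}$. We also characterize rational transductions by a rank condition, and we prove that they are learnable in polynomial time from output and equivalence queries.

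## 1. Introduction

A *stochastic transduction* is a probability distribution $p$ on $\Sigma^*\times\Gamma^*$, where $\Sigma$ and $\Gamma$ are finite alphabets. It is *rational* if it is computed by a *multiplicity transducer*, that is, a weighted automaton in which each transition reads a letter from one of the two strings. The value $p(u,v)$ is a sum over all alignments of $u$ with $v$. Pair hidden Markov models, stochastic edit models (Ristad & Yianilos, 1998) and stochastic linear grammars with a marked center are of this form. The inference problem is to recover a transducer for $p$ from pairs $(u,v)$, without seeing any alignment.

For a single string, Bailly, Denis and Ralaivola (2009) reduced inference to Principal Component Analysis (PCA); see also Hsu et al. (2009). Their method rests on the theorem that a series is rational if and only if its residuals span a finite dimensional space (Carlyle & Paz, 1971; Fliess, 1974). One estimates this space and reads an automaton from it. For pairs of strings the theorem is false, even for the transducer that copies its input. The low-rank hypothesis of later query algorithms (Liu & Moitra, 2024) fails for the same reason.

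Earlier algorithms with guarantees restrict the alignment or ask to observe it. They treat subsequential transducers (Oncina et al., 1993; Vilar, 1996), aligned pairs (Balle et al., 2011), or queries on derivation structures (Nitay et al., 2021). The closest work is that of Bailly, Carreras and Quattoni (2013). They express the unaligned problem as the completion of a Hankel matrix of minimal rank, and they solve a convex relaxation. To our knowledge, no polynomial algorithm for the whole class was known, even with exact statistics. We give one.

Section 2 states the results and Section 3 collects the tools. The algorithm is described in Section 4, its consistency is proved in Section 5, and query learning is treated in Section 6.

## 2. Overview of Results

A *moment* of $f:\Sigma^*\times\Gamma^*\to\mathbb R$ is a number
$$f(\varphi,\psi)=\sum_{u,v}\varphi(u)\psi(v)f(u,v),$$
where $\varphi$ and $\psi$ have finite support. We only use $\varphi$ and $\psi$ that can be evaluated in polynomial time. When $f$ is a distribution, a moment is an expectation, which can be estimated from unaligned examples.

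**Theorem.** *Let $f$ be computed by a multiplicity transducer with at most $d$ states.*

1. *From $\mathrm{poly}(d,|\Sigma|,|\Gamma|)$ moments, chosen at random and non-adaptively, a polynomial time algorithm builds with high probability a transducer that computes $f$ exactly, on pairs of all lengths.*
2. *Let $f$ be a distribution, and run the algorithm on $m$ independent examples, with a PCA before each pseudo-inversion. Its weights converge at rate $m^{-1/2}$ to those of a transducer computing $f$.*
3. *If its weights are rational numbers, $f$ is exactly learnable in randomized polynomial time from output and equivalence queries, with transducers as hypotheses.*

We regard $f$ as a function of $u$ whose values are series in $v$. These series lie in a skew field, over which the residuals of $f$ span a space $L$ of dimension at most $d$. This does not yet give a transducer, because linear algebra in $L$ divides by series that have no inverse as series.

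The main step is to intersect $L$ with a real space of residuals taken in the second string. We prove that this intersection generates every element of $L$ that is free of such divisions (Proposition 1). Each state then splits into a part that reads from $u$ and a part that reads from $v$ (Proposition 2). This splitting is the alignment. It is found by solving linear equations, and it need not be the alignment used by the target.

Several ideas are borrowed. Skew fields were applied to the equivalence of multitape automata by Harju and Karhumäki (1991), and matrix substitutions by Worrell (2013). Removing left factors by taking residuals comes from Cohn's weak algorithm (Cohn, 2006). Random evaluations replace counterexamples as in Klivans and Shpilka (2006). Section 6 adapts the algorithm of Beimel et al. (2000). Learning over commutative rings was studied by van Heerdt et al. (2020) and by Buna-Marginean et al. (2024), who learn over a field of fractions and then remove denominators.

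## 3. Preliminaries

The alphabets are disjoint and nonempty. The letter $a$ ranges over $\Sigma$, the letter $b$ over $\Gamma$, and $\varepsilon$ is the empty string. Vectors are rows, unless they are multiplied on the left by a matrix.

Let $R=\mathbb R\langle\langle\Gamma\rangle\rangle$ be the ring of formal series with the concatenation product. A *polynomial* is a series with finite support. Functions of strings are extended linearly to polynomials. For $\rho\in R$ we write $\dot v\rho(w)=\rho(vw)$, so that $\rho=\rho(\varepsilon)+\sum_b b\,\dot b\rho$. The *rank* of $\rho$ is the dimension of the span of its residuals $\dot v\rho$, and $\rho$ is *rational* if its rank is finite. A square matrix over $R$ with an invertible constant term is invertible.

A *multiplicity transducer* with $d$ states consists of real vectors $\iota,\tau$ and real $d\times d$ matrices $A_a,B_b$. For a vector $\xi$, define $r_\xi$ by $r_\xi(\varepsilon,\varepsilon)=\xi\tau$ and, for the other pairs, by
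$$r_\xi(u,v)=[u=au']\,r_{\xi A_a}(u',v)+[v=bv']\,r_{\xi B_b}(u,v').\tag{1}$$
Here a term is absent when the corresponding string is empty. The transducer computes $f=r_\iota$. A transition that reads from both strings can be split in two, with polynomially many new states.

Put $f[u]=\sum_v f(u,v)\,v\in R$ and $E=(I-\sum_b B_b\,b)^{-1}$. Then
$$f[a_1\cdots a_k]=\iota EA_{a_1}E\cdots A_{a_k}E\tau.\tag{2}$$
The formula remains valid when the $a_i$ are linear combinations of letters. Since $\dot bE=B_bE$, the entries of the $k+1$ vectors $EA_{a_j}\cdots A_{a_k}E\tau$, for $1\le j\le k+1$, span a space closed under residuals. Hence
$$\operatorname{rank}f[a_1\cdots a_k]\le d(k+1).\tag{3}$$

We use two results from noncommutative algebra. A *pencil* is a matrix $\mathcal L=C+\sum_b C_b\,b$ with $C$ and $C_b$ real. For real $t\times t$ matrices $Y=(Y_b)$, put $\mathcal L(Y)=C\otimes I+\sum_b C_b\otimes Y_b$.

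**Lemma 1** (Cohn, 2006, Sections 2.9 and 7.5). *The ring $R$ embeds in a skew field $\mathbb D$ such that every $k\times c$ matrix over $R$ of rank $r$ over $\mathbb D$ is the product of a $k\times r$ matrix and an $r\times c$ matrix over $R$. For matrices of polynomials, the rank over $\mathbb D$ is the usual noncommutative rank.*

**Lemma 2** (Amitsur, 1966; Derksen & Makam, 2017). *If a pencil $\mathcal L$ has rank $r$ over $\mathbb D$, then $\operatorname{rank}\mathcal L(Y)\le rt$ for every $Y$ of size $t$. For each $t\ge r$, some $Y$ gives equality.*

The classical chain argument also holds over skew fields. If the residuals of a vector span a space of dimension at most $k$, then those indexed by strings shorter than $k$ span it. If a space of functions has dimension at most $k$ and is closed under residuals, then its elements are determined by their values on strings shorter than $k$. In each case the subspaces indexed by length form a monotone chain, which is constant once two consecutive terms agree.

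All random numbers are uniform on $\{1/Q,2/Q,\dots,1\}$. A *soft string* of length $\ell$ over $\Sigma$ is a polynomial
$$\sum_{k=0}^{\ell}\lambda_1\cdots\lambda_k,\qquad \lambda_i=\sum_a\lambda_{i,a}\,a,$$
with independent random $\lambda_{i,a}$. Soft strings over $\Gamma$ are defined in the same way.

**Lemma 3.** *A soft string of length $\ell$ lies in a fixed proper subspace of the polynomials of degree at most $\ell$ with probability at most $\ell/Q$.*

*Proof.* The coefficients of distinct strings are distinct monomials in the $\lambda_{i,a}$. A nonzero linear form therefore becomes a nonzero polynomial of degree at most $\ell$, and the Schwartz–Zippel lemma applies. □

*With high probability* means with failure probability at most a polynomial in the size parameters divided by $Q$. Confidence $1-\delta$ thus costs a factor polynomial in $\log(1/\delta)$. Finally, $M^\dagger$ is the Moore–Penrose pseudo-inverse. The orthogonal projector on $\{x:xC=0\}$ is $I-CC^\dagger$.

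## 4. Principle of the algorithm

In view of Section 6, we work here with any function $f:\Sigma^*\to\mathbb D$. For such a function $z$, put $\dot uz[w]=z[uw]$. These operators are left $\mathbb D$-linear. Let $L$ be the left $\mathbb D$-span of all the $\dot uf$, and assume that $r=\dim L$ is finite. By (2), $r\le d$ for a transducer with $d$ states.

### 4.1. The target space

Let $P$ and $S$ be finite sets of polynomials over $\Sigma$, both containing $\varepsilon$. Write $z|_S=(z[\sigma])_{\sigma\in S}$. We call $(P,S)$ a *basis* if:

- the $\dot\pi f$, for $\pi\in P$, span $L$;
- the map $z\mapsto z|_S$ is injective on $L$;
- each $f[\pi\sigma]$, for $\pi\in P$ and $\sigma\in S$, is a rational series.

Let $V(P,S)\subseteq R^S$ be the real span of the vectors $\dot v(\dot\pi f|_S)$, where $\pi\in P$, $v\in\Gamma^*$, and $\dot v$ acts on each coordinate. Define
$$Z(P,S)=\{z\in L: z|_S\in V(P,S)\},\qquad N(S)=\{z\in L: z|_S\in R^S\}.$$
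The first is a real vector space and the second is a left $R$-module. Both decrease as $S$ grows, and
$$\dim Z(P,S)\le\dim V(P,S)\le\sum_{\pi,\sigma}\operatorname{rank}f[\pi\sigma].\tag{4}$$

**Proposition 1.** *For every basis, $Z(P,S)$ generates $N(S)$ as a left $R$-module.*

*Proof.* Identify $L$ with its restriction to $S$, and write $V=V(P,S)$. Clearly $Z(P,S)\subseteq N(S)$.

Let $z\in N(S)$. The matrix whose rows are $z$ and the $\dot\pi f$ has entries in $R$ and rank $r$. By Lemma 1, these rows lie in a module $F=Rq_1+\dots+Rq_r$ with $q_i\in R^S$. The $\mathbb D$-span of the $q_i$ contains $L$, so they form a $\mathbb D$-basis of $L$. In particular $V\cap F\subseteq Z(P,S)$, and the real linear map
$$c:F\to\mathbb R^r,\qquad c\Big(\sum_i\rho_iq_i\Big)=(\rho_i(\varepsilon))_i$$
is well defined. Choose $g_1,\dots,g_s\in V\cap F$ whose images form a basis of $c(V\cap F)$. Then $s\le r$.

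Let $w\in V\cap F$. For suitable reals $\kappa_j$, the vector $w'=w-\sum_j\kappa_jg_j$ equals $\sum_i\rho_iq_i$ with every $\rho_i(\varepsilon)=0$. Hence
$$w=\sum_j\kappa_jg_j+\sum_b b\,w_b,\qquad w_b=\sum_i(\dot b\rho_i)q_i=\dot bw'.$$
The first expression for $w_b$ shows that it lies in $F$, and the second that it lies in $V$. We can therefore repeat the decomposition on each $w_b$.

After $k$ rounds, $w$ is a combination of the $g_j$ with polynomial coefficients, plus a remainder supported on strings of length at least $k$. Later rounds only add terms of degree at least $k$ to the coefficients. Passing to the limit gives $w\in\sum_jRg_j$.

This applies to each $w=\dot\pi f$. So the $g_j$ span $L$ over $\mathbb D$, and $s=r$. The matrix expressing the $g_j$ in terms of the $q_i$ has an invertible constant term, and is thus invertible over $R$. We conclude that $z\in F=\sum_jRg_j$. □

Put $P^+=P\cup P\Sigma$ and $S^+=S\cup\Sigma S$. A basis $(P,S)$ is *complete* if $(P^+,S^+)$ is also a basis and $N(S)=N(S^+)$. For a complete basis, define
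$$Z=Z(P^+,S),\qquad Z_\Sigma=Z(P,S^+),\qquad Z_\Gamma=Z\cap\sum_b bZ.$$

**Proposition 2.** *For a complete basis, the elements of $Z$ take all their values in $R$, and*
$$f\in Z,\qquad \dot aZ_\Sigma\subseteq Z,\qquad Z=Z_\Sigma+Z_\Gamma.$$

*Proof.* Since $N(S)=N(S^+)$, the module $N(S)$ is closed under every $\dot a$. Since $\varepsilon\in S$, we get $z[u]=\dot uz[\varepsilon]\in R$ for all $z\in N(S)$, and in particular for all $z\in Z$.

The relations $f\in Z$ and $Z_\Sigma\subseteq Z$ follow from the definitions. If $z|_{S^+}$ is a real combination of the vectors $\dot v(f[\pi\sigma])_{\sigma\in S^+}$, then $\dot az|_S$ is the same combination of the vectors $\dot v(f[\pi a\sigma])_{\sigma\in S}$. This proves $\dot aZ_\Sigma\subseteq Z$.

Let $z\in Z$. Then $z\in N(S^+)$, so Proposition 1 gives $z=\sum_i\rho_ig_i$ with $g_i\in Z_\Sigma$. Put
$$g=\sum_i\rho_i(\varepsilon)g_i\in Z_\Sigma,\qquad z_b=\sum_i(\dot b\rho_i)g_i\in L.$$
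Then $z-g=\sum_b bz_b$. Moreover $z_b|_S=\dot b((z-g)|_S)$ lies in $V(P^+,S)$. Hence $z_b\in Z$ and $z-g\in Z_\Gamma$. □

### 4.2. Estimating the target space

We now give real coordinates to these spaces. A finite set $\Theta\ni\varepsilon$ of polynomials over $\Gamma$ is *adequate* for a basis $(P,S)$ if:

- for each $\pi\in P$, the vectors $\dot\theta(\dot\pi f|_S)$, for $\theta\in\Theta$, span all the residuals of $\dot\pi f|_S$;
- evaluation on $\Theta$ is injective on the span of all the residuals of all the $f[\pi\sigma]$.

A set adequate for $(P^+,S^+)$ is adequate for $(P^+,S)$ and for $(P,S^+)$.

Let $D$ bound the right-hand side of (4). Then $\varepsilon$ together with $D$ soft strings of length $D$ is adequate with high probability. Indeed, all the spaces involved have dimension at most $D$. While a span is too small or the kernel is nonzero, the chain argument shows that the polynomials of degree at most $D$ which fail to improve it lie in a proper subspace. Lemma 3 then applies to the next soft string.

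For $w\in V(P,S)$, put $\chi_S(w)=(w_\sigma(\eta))_{\sigma\in S,\eta\in\Theta}$. This map is injective. For $z\in Z(P,S)$, we write $\chi_S(z)$ for $\chi_S(z|_S)$.

> **Algorithm 1** Space$(P,S,\Theta)$
>
> **Data:** the moments $H=(f(\pi\sigma,\theta\eta))$ and $H_b=(f(\pi\sigma,\theta b\eta))$, with rows $(\pi,\theta)\in P\times\Theta$ and $n$ columns $(\sigma,\eta)\in S\times\Theta$
>
> **Result:** matrices $T_b$ and a projector $\Pi$
>
> 1. $T_b\leftarrow H^\dagger H_b$.
> 2. Let $H_0$ consist of the rows of $H$ with $\theta=\varepsilon$. Let $O$ be the $n\times|S|$ matrix selecting the coordinates with $\eta=\varepsilon$.
> 3. For $j=1,\dots,n$, draw new random matrices $Y_b$ of size $t=2n$, and set
> $$F_j\leftarrow\Big(I-\sum_bT_b\otimes Y_b\Big)^{\dagger}(O\otimes I_t),\qquad M_j\leftarrow(H_0\otimes I_t)F_j.$$
> 4. Write as $xC=0$ the linear system
> $$x(I-H^\dagger H)=0,\qquad (x\otimes I_t)F_j(I-M_j^\dagger M_j)=0\quad(1\le j\le n).$$
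> 5. Return the $T_b$ and $\Pi=I-CC^\dagger$.

**Proposition 3.** *Let $\Theta$ be adequate for the basis $(P,S)$. Then $\chi_S(\dot bw)=\chi_S(w)T_b$ for all $w\in V(P,S)$. With high probability, $\Pi$ is the orthogonal projector on $\chi_S(Z(P,S))$ and every $M_j$ has rank $rt$.*

*Proof.* The row space of $H$ is $\chi_S(V(P,S))$. Let $x=\chi_S(w)$. Since $xH^\dagger H=x$ and $\chi_S$ is injective, $w$ is the combination of the $\dot\theta(\dot\pi f|_S)$ with coefficients $xH^\dagger$. Applying $\dot b$ gives the first claim.

It follows that $w=xF$, where $F=(I-\sum_bT_b\,b)^{-1}O$. The rows of $H_0F$ span $L|_S$. So a vector $x$ in the row space of $H$ belongs to $\chi_S(Z(P,S))$ if and only if appending $xF$ to $H_0F$ leaves the rank over $\mathbb D$ equal to $r$.

For a real matrix $X$, consider the pencil
$$\mathcal L_X=\begin{pmatrix}I-\sum_bT_b\,b&O\\X&0\end{pmatrix}.$$
By taking a Schur complement, its rank is $n+\operatorname{rank}_{\mathbb D}(XF)$, which is at most $2n$. The determinant of $I-\sum_bT_b\otimes Y_b$ is a polynomial in $Y$ equal to $1$ at the origin, so it is nonzero with high probability. In that case $\mathcal L_X(Y)$ has rank $nt+\operatorname{rank}((X\otimes I_t)F_j)$. Lemma 2 gives
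$$\operatorname{rank}((X\otimes I_t)F_j)\le t\operatorname{rank}_{\mathbb D}(XF)\tag{5}$$
for all $X$. By the Schwartz–Zippel lemma, equality holds with high probability for any $X$ fixed before round $j$.

Taking $X=H_0$ gives $\operatorname{rank}M_j=rt$. The equation of round $j$ says that appending $(x\otimes I_t)F_j$ to $M_j$ does not increase its rank. By (5), every $x\in\chi_S(Z(P,S))$ satisfies it.

Suppose that some other $x$ in the row space of $H$ satisfies the equations of the earlier rounds, and fix one such $x$. With high probability, equality holds in (5) for $H_0$ with $x$ appended, so $x$ violates the equation of round $j$. The solution space thus loses a dimension at each round until it is correct, and $n$ rounds suffice. □

### 4.3. Building the transducer

Let $J$ and $J_a$ be the selection matrices from coordinates $S^+\times\Theta$ to coordinates $S\times\Theta$ defined by $(xJ)_{\sigma,\eta}=x_{\sigma,\eta}$ and $(xJ_a)_{\sigma,\eta}=x_{a\sigma,\eta}$. Let $e$ be the column that selects the coordinate $(\varepsilon,\varepsilon)$ of $S^+\times\Theta$.

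> **Algorithm 2** Building a transducer from $(P,S,\Theta)$
>
> 1. $(T_b,\Pi)\leftarrow$ Space$(P^+,S,\Theta)$. Let $O$ be the selection matrix of this call.
> 2. $(U_b,\Pi_\Sigma)\leftarrow$ Space$(P,S^+,\Theta)$.
> 3. Let $\Pi_\Gamma$ be the orthogonal projector on the solutions of
> $$x(I-\Pi)=0,\qquad xO=0,\qquad xT_b(I-\Pi)=0\quad(b\in\Gamma).$$
> 4. Write $\begin{pmatrix}\Pi_\Sigma J\\ \Pi_\Gamma\end{pmatrix}^{\dagger}=(X_1\;X_2)$. Set $G\leftarrow X_1\Pi_\Sigma$ and $K\leftarrow X_2\Pi_\Gamma$.
> 5. Return $\iota=(\chi_S(f),0)$ and
> $$A_a=\begin{pmatrix}GJ_a&0\\0&0\end{pmatrix},\qquad B_b=\begin{pmatrix}KT_b&GU_b\\0&U_b\end{pmatrix},\qquad \tau=\begin{pmatrix}Ge\\e\end{pmatrix}.$$

The first block of states represents $Z$. The second block reads what remains of $v$ once $u$ is exhausted.

**Proposition 4.** *If $(P,S)$ is complete and $\Theta$ is adequate for $(P^+,S^+)$, then with high probability the output of Algorithm 2 computes $f$.*

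*Proof.* Assume that both calls succeed. Then $\Pi$ projects on $\chi_S(Z)$ and $\Pi_\Sigma$ projects on $\chi_{S^+}(Z_\Sigma)$.

For $x=\chi_S(z)$ with $z\in Z$, the equations of step 3 say that $z|_S$ has no constant term and that $\dot b(z|_S)=z_b|_S$ for some $z_b\in Z$. Since restriction to $S$ is injective on $L$, this is equivalent to $z=\sum_b bz_b$. So $\Pi_\Gamma$ projects on $\chi_S(Z_\Gamma)$.

By Proposition 2, the stacked matrix of step 4 has row space $\chi_S(Z)$. For $x=\chi_S(z)$ we therefore have $x=xGJ+xK$. Hence $z=g+\sum_b bz_b$, with $g\in Z_\Sigma$, $z_b\in Z$ and
$$\chi_{S^+}(g)=xG,\qquad \chi_S(z_b)=xKT_b.$$

We claim that for all $z\in Z$ and $w\in V(P,S^+)$, the vector $\xi=(\chi_S(z),\chi_{S^+}(w))$ satisfies
$$r_\xi(u,v)=z[u](v)+[u=\varepsilon]\,w_\varepsilon(v).\tag{6}$$
For $u=v=\varepsilon$, both sides equal $g[\varepsilon](\varepsilon)+w_\varepsilon(\varepsilon)$. For the other pairs we use induction on $|u|+|v|$. The vectors
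$$\xi A_a=(\chi_S(\dot ag),0),\qquad \xi B_b=\big(\chi_S(z_b),\ \chi_{S^+}(\dot b(g|_{S^+}+w))\big)$$
have the same form as $\xi$. By (1),
$$r_\xi(u,v)=[u\ne\varepsilon]\,g[u](v)+[v=bv']\Big(z_b[u](v')+[u=\varepsilon]\big(g[\varepsilon](v)+w_\varepsilon(v)\big)\Big).$$
This is the right-hand side of (6). Taking $z=f$ and $w=0$ ends the proof. □

We obtain a two-string form of the Carlyle–Paz–Fliess theorem.

**Corollary 1.** *A function $f:\Sigma^*\times\Gamma^*\to\mathbb R$ is computed by a multiplicity transducer if and only if every $f[u]$ is rational and $L$ has finite dimension over $\mathbb D$.*

*Proof.* Necessity follows from (2) and (3). Conversely, fix a finite set of strings $P\ni\varepsilon$ whose residuals span $L$. For $j\ge r$, the pair $(P,\Sigma^{\le j})$ is a basis. The spaces $Z(P,\Sigma^{\le j})$ are finite dimensional and decreasing, so two consecutive ones agree. By Proposition 1, some $(P,\Sigma^{\le j})$ is complete, and Proposition 4 applies. □

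### 4.4. Example

Let $\Sigma=\{a_1,a_2\}$ and $\Gamma=\{b_1,b_2\}$. Let $p(u,v)=\frac12 4^{-|u|}$ if $v$ is obtained from $u$ by replacing each $a_i$ with $b_i$, and let $p(u,v)=0$ otherwise.

The residuals $\dot up$ have disjoint supports, so their real span has infinite dimension. But $\dot a_ip=\frac14b_ip$, so $L=\mathbb Dp$ has dimension one.

The basis $P=S=\{\varepsilon\}$ is complete, with $N(S)=N(S^+)=Rp$. The space $V(P,S^+)$ is spanned by $(\frac12,\frac18b_1,\frac18b_2)$, $(0,1,0)$ and $(0,0,1)$. Only the multiples of the first vector come from $L$. We get
$$Z_\Sigma=\mathbb Rp,\qquad Z_\Gamma=\mathbb Rb_1p+\mathbb Rb_2p.$$
The resulting transducer reads $a_i$, then $b_i$, and starts again.

## 5. Consistency

### 5.1. Exact moments

Let $f$ be computed by a transducer with at most $d$ states, and put $\ell=3d^4$. The inference algorithm makes the following choices and then runs Algorithm 2.

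- $P$ consists of $\varepsilon$ and $d$ soft strings of length $\ell$.
- $S$ consists of $\varepsilon$ and $9d^3\ell^2$ soft strings of length $\ell$.
- $\Theta$ consists of $\varepsilon$ and $D$ soft strings of length $D$, where $D=|P^+||S^+|(\ell+1)^2d(2\ell+3)$.

**Proposition 5.** *With high probability, $(P,S)$ is complete and $\Theta$ is adequate for $(P^+,S^+)$.*

*Proof.* Let $N$ be the set of elements of $L$ with all their values in $R$. We first show that $N(\Sigma^{\le\ell})=N$.

The chain argument gives a basis $(P_0,S_0)$ in which each set consists of at most $d$ strings shorter than $d$. By (3) and (4), $\dim Z(P_0,S_0)\le2d^4$. So $Z(P_0,\Sigma^{\le j})=Z(P_0,\Sigma^{\le j+1})$ for some $j$ with $d\le j\le d+2d^4\le\ell$. By Proposition 1, $N(\Sigma^{\le j})=N(\Sigma^{\le j+1})$. This module is closed under every $\dot a$, so it equals $N$.

We now reveal the soft strings one at a time and apply Lemma 3 to each. All subspaces below are real subspaces of the polynomials of degree at most $\ell$.

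If the current residuals do not span $L$, then the $\pi$ for which $\dot\pi f$ lies in their span form a proper subspace. The next soft string therefore increases the dimension, and $d$ of them span $L$.

If a nonzero $z\in L$ vanishes on the current columns, then $\{\sigma:z[\sigma]=0\}$ is a proper subspace. So restriction is injective on $L$ for the set $S_1$ formed by $\varepsilon$ and the first $d$ soft strings of $S$. By (3) and (4),
$$\dim Z(P_0,S_1)\le d(d+1)(\ell+1)\,d(\ell+d)\le8d^3\ell^2.$$

Suppose that the current set $S'\supseteq S_1$ has $N(S')\ne N$, and fix $z\in N(S')\setminus N$. Since $N=N(\Sigma^{\le\ell})$, the subspace $\{\sigma:z[\sigma]\in R\}$ is proper. The next soft string therefore makes $N(S')$ strictly smaller. By Proposition 1, it also makes $Z(P_0,S')$ strictly smaller, which can happen at most $8d^3\ell^2$ times. Thus $N(S)=N=N(S^+)$.

Finally, each $\pi\sigma$ with $\pi\in P^+$ and $\sigma\in S^+$ is a sum of at most $(\ell+1)^2$ products of at most $2\ell+2$ linear combinations of letters. By (3), the entries are rational and $D$ bounds the sum of their ranks. So $\Theta$ is adequate with high probability. □

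The algorithm consists of a constant number of layers of sums, products, Kronecker products, rearrangements and pseudo-inverses of matrices of polynomial size. It uses polynomially many arithmetic operations. When the moments are rational numbers, its bit complexity is also polynomial in their length. Together with Proposition 4, this proves part 1 of the Theorem.

**Corollary 2.** *Given a transducer with rational weights, let $d$ be the unknown minimal number of states of an equivalent one. An equivalent transducer with $\mathrm{poly}(d,|\Sigma|,|\Gamma|)$ states can be found in randomized polynomial time.*

*Proof.* The moments are computed by dynamic programming on (1). Try the bounds $1,2,\dots$ in turn, and check each output with the randomized polynomial time equivalence test of Worrell (2013). □

### 5.2. Convergence from samples

Let $f=p$ be a distribution, and fix random choices for which the exact run succeeds. Given $m$ examples, replace each moment by its empirical mean. Replace each pseudo-inverse by the pseudo-inverse of the PCA truncation that keeps the singular values larger than $m^{-1/4}$.

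Let $0<\gamma\le1$ be a lower bound on the nonzero singular values of the matrices pseudo-inverted in the exact run. The algorithm does not need to know $\gamma$.

**Proposition 6.** *There is an absolute constant $c$ with the following property. Let $\kappa=(2d|\Sigma||\Gamma|/\gamma)^c$ and $m\ge\kappa^4\log^2(2/\delta)$. With probability at least $1-\delta$, every weight of the output is within $\kappa\sqrt{\log(2/\delta)/m}$ of its value in the exact run.*

*Proof.* Each moment is the expectation of a statistic with values in $[0,(\ell+2)(D+1)]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all the errors are at most $\mathrm{poly}(d,|\Sigma|,|\Gamma|)\sqrt{\log(2/\delta)/m}$.

Suppose that $\|\hat M-M\|\le h\le s\le\gamma/3$ in operator norm, where the nonzero singular values of $M$ are at least $\gamma$. Let $\hat M_s$ be the truncation of $\hat M$ at level $s$. By Weyl's inequality, $\hat M_s$ has the rank of $M$, its nonzero singular values are at least $2\gamma/3$, and $\|\hat M_s-M\|\le2h$. For matrices of equal rank, Wedin (1973) gives $\|A^\dagger-B^\dagger\|\le2\|A^\dagger\|\|B^\dagger\|\|A-B\|$. Hence
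$$\|\hat M_s^\dagger-M^\dagger\|\le6h/\gamma^2.$$

The algorithm has a constant number of layers. So all exact intermediate matrices have norms polynomial in $d,|\Sigma|,|\Gamma|$ and $1/\gamma$, and each layer multiplies the error by at most such a polynomial. For $c$ large enough, induction on the layers bounds every error by $\kappa\sqrt{\log(2/\delta)/m}$. The hypothesis on $m$ ensures that $h\le m^{-1/4}\le\gamma/3$ at each pseudo-inverse. □

This proves part 2. On the same event, the rank $r$ is found exactly: it is the number of singular values kept in $M_1$, divided by $t$.

If the target has rational weights, so does the output of the exact run. By Proposition 6 and the Borel–Cantelli lemma, the errors are almost surely below $m^{-1/3}$ for large $m$. Replace each weight by the fraction of least denominator within $m^{-1/3}$ of it. This eventually returns the exact weight, so the target is identified in the limit with probability one. Rounding was used in this way for one string by Denis et al. (2006).

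The number $\gamma$ may be very small, so we do not claim a polynomial sample bound uniform over all targets. Efficient learning with such a bound is not expected even for one string, because probabilistic automata encode noisy parities (Kearns et al., 1994).

## 6. Learning from queries

An *output query* on $u\in\Sigma^*$ returns a multiplicity automaton for $f[u]$, that is, the weighted set of translations of $u$. An *equivalence query* submits a transducer. It returns either success or a pair on which that transducer differs from $f$.

**Proposition 7.** *Transducers with rational weights and at most $d$ states are exactly learnable, with high probability, with at most $d+1$ equivalence queries. The running time is polynomial in $d,|\Sigma|,|\Gamma|$ and the size of the largest answer.*

*Proof.* The learner keeps two lists of strings $X$ and $Y$, initially empty, such that $\mathbf H=(f[xy])_{x\in X,y\in Y}$ is invertible over $\mathbb D$. Put $\mathbf H_a=(f[xay])$. For a string $w$, let $\mathbf f_w$ be the row $(f[wy])_{y\in Y}$ and $\mathbf f^w$ the column $(f[xw])_{x\in X}$. Define $g:\Sigma^*\to\mathbb D$ by
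$$g[a_1\cdots a_k]=\mathbf f_\varepsilon\mathbf H^{-1}\mathbf H_{a_1}\mathbf H^{-1}\cdots\mathbf H_{a_k}\mathbf H^{-1}\mathbf f^\varepsilon,$$
with $g=0$ when the lists are empty.

*Computing ranks.* Each answer to an output query has the form $\alpha\mathcal L^{-1}\beta$, with $\mathcal L$ a pencil and $\alpha,\beta$ real. Matrices of this form are closed under sums, products and inverses, and the sizes of the pencils add, up to the dimensions of the matrices (Hrubeš & Wigderson, 2015). The rank of $\alpha\mathcal L^{-1}\beta$ is obtained from a bordered pencil, as in Proposition 3. By Lemma 2, all the rank and equality tests below take randomized polynomial time.

*Using a disagreement.* Suppose that $g[u]\ne f[u]$. Then some prefix $x$ of $u$ and some $y\in\Sigma Y\cup\{\varepsilon\}$ satisfy
$$f[xy]\ne\mathbf f_x\mathbf H^{-1}\mathbf f^y.$$
Otherwise $\mathbf f_{xa}=\mathbf f_x\mathbf H^{-1}\mathbf H_a$ would hold along $u$, and we would get $f[u]=\mathbf f_u\mathbf H^{-1}\mathbf f^\varepsilon=g[u]$. Append $x$ to $X$ and $y$ to $Y$. The new matrix is invertible, since its Schur complement is nonzero. As $r\le d$, this happens at most $d$ times.

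*Turning $g$ into a transducer.* We apply Section 4 to $g$. Before using any value $g[u]$, we compare it with $f[u]$, and we treat a difference as a disagreement. All the values used are therefore rational series satisfying (3).

Breadth-first search on the forward and backward vectors of the representation of $g$ gives a basis $(P,S)$ for $g$. Each of its sets has at most $d$ strings, all shorter than $d$. While some $\sigma\in\Sigma S$ satisfies $\dim Z(P,S\cup\{\sigma\})<\dim Z(P,S)$, add $\sigma$ to $S$. These dimensions are given by Algorithm 1, with moments computed from the returned automata. By (4), there are at most $2d^4$ additions, so all these strings have polynomial length.

When the loop ends, Proposition 1 gives $N(S\cup\{\sigma\})=N(S)$ for each $\sigma\in\Sigma S$. Hence $N(S^+)=N(S)$. Once the values on $P^+\times S^+$ have been checked, the basis is complete, and Algorithm 2 builds a transducer for $g$. An equivalence query then either succeeds or supplies a disagreement. □

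This proves part 3 of the Theorem.

## 7. Conclusion

Hidden alignments are not an obstacle to spectral inference. The two steps proposed by Bailly, Denis and Ralaivola, estimating a space of residuals and reading a machine from it, extend to all multiplicity transducers. The extension measures dimension over a skew field and then returns to a real subspace, from which the alignment follows by linear algebra.

The polynomials in our bounds have large degrees. We have not optimized them, and we report no experiments. Three questions remain open. The first is whether output queries can be replaced by queries for single values $f(u,v)$. The second concerns three or more strings, for which Lemma 1 is not available. The third concerns linear grammars whose center is not marked.
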